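# An accelerated derivative-free trust-region method with strictly feasible samples for nonlinear optimization subject to linear inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize a nonconvex function of $n$ variables over a polyhedron, using exact function values at strictly feasible points only. The objective is twice continuously differentiable and bounded below, and a strictly feasible starting point is given. We construct a trust-region method that needs neither nondegeneracy nor strict complementarity. If the initial level set is bounded, all its limit points are KKT points. If the Hessian is Lipschitz near that level set, then for small $\varepsilon$ the method reaches dual residual $\varepsilon$ and complementarity gap $O(\varepsilon^{3/2})$ within $O(n^{4/3}\varepsilon^{-3/2}+n^2\log\varepsilon^{-1})$ evaluations. The constants do not depend on the number or geometry of the constraints. The best earlier bound of order $\varepsilon^{-3/2}$ known to us has the factor $n^{3/2}$; it gives exact complementarity but uses infeasible samples. For a $\nu$-Hölder Hessian our leading term is $n^{(2+2\nu)/(2+\nu)}\varepsilon^{-(2+\nu)/(1+\nu)}$, and the only smoothness information the method needs is a positive lower bound for $\nu$. If a limit point also satisfies the second-order sufficient condition, convergence is superlinear.

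**MSC:** 65K05; 90C30; 90C56; 90C60

**Keywords:** Derivative-free optimization; Trust-region method; Inequality constraints; Interior technique; Evaluation complexity

## 1 Introduction

The subject of this paper is the problem

$$\min f(x)\quad\text{s.t.}\quad Ax\ge b, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has rows $a_i^T$ and $b\in\mathbb R^m$. Write $\Omega=\{x:Ax\ge b\}$ and $\operatorname{int}(\Omega)=\{x:Ax>b\}$. The function $f$ is smooth, but an algorithm can obtain only its values, and only at points of $\operatorname{int}(\Omega)$.

### 1.1 Stationarity measures for inequality constraints

A point $x\in\Omega$ is a KKT point if some $\lambda\in\mathbb R^m$ satisfies

$$\nabla f(x)=A^T\lambda,\qquad \lambda\ge0,\qquad \lambda^T(Ax-b)=0. \tag{2}$$

By Farkas' lemma, this is equivalent to $\nabla f(x)^T(z-x)\ge0$ for all $z\in\Omega$.

Gao and Cao [1] gave a derivative-free version of the affine-scaling methods of [2, 3]. Their stationarity measure $|\nabla f^Th_f|$ is, by the normal equations, equal to

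$$\psi(x)=\min_{\lambda\in\mathbb R^m}\big\{\|\nabla f(x)-A^T\lambda\|^2+\lambda^TD(x)\lambda\big\},\qquad D(x)=\operatorname{diag}\{Ax-b\}. \tag{3}$$

Their main result [1, Theorem 2] states that $\psi(x_k)\to0$. Its hypotheses include a Lipschitz Hessian, a bounded level set, full row rank of $[A\ \ -D(x)^{1/2}]$, and strict complementarity. It gives no rate, and the sample points need not be feasible.

The measure $\psi$ also ignores the sign of $\lambda$. For $f(x)=-x$ on $[0,1]$ it tends to zero as $x$ approaches the maximizer $0$. We therefore use the following measures.

**Definition 1** For $x\in\Omega$, $g\in\mathbb R^n$ and $\Delta>0$, let

$$\Phi(x,g,\Delta)=\max\{g^T(x-z):z\in\Omega,\ \|z-x\|\le\Delta\},\qquad \chi(x)=\Phi(x,\nabla f(x),1).$$

We call $x$ an *$(\varepsilon,\gamma)$-KKT point* if there is $\lambda\ge0$ with

$$\|\nabla f(x)-A^T\lambda\|\le\varepsilon,\qquad \lambda^T(Ax-b)\le\gamma .$$

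The function $\chi$ is the usual criticality measure of trust-region methods with convex constraints [4].

### 1.2 Evaluation complexity of derivative-free methods

Several derivative-free methods reach first-order stationarity using feasible samples only. Direct search was analyzed in [5] and interpolation models in [6, 7], with bounds of order $\varepsilon^{-2}$. The finite-difference method of [8] takes $O(n\varepsilon^{-2})$ evaluations and has a feasible variant for bound constraints. Reference [9] reviews which linearly constrained methods keep their samples feasible.

For a Lipschitz Hessian, cubic regularization attains the order $\varepsilon^{-3/2}$ under convex constraints [10]. Combining it with the Hessian reuse of [11], Doikov and Grapiglia [12] obtained a derivative-free bound with leading term $n^{3/2}\varepsilon^{-3/2}$. Applied to (1), their method finds an $(\varepsilon,0)$-KKT point, but it samples outside $\Omega$.

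Without constraints, acceleration gives a leading term of $n^{1/3}\varepsilon^{-3/2}$ gradients. This was shown up to logarithms in [13] and without them in [14, 15], and it corresponds to $n^{4/3}\varepsilon^{-3/2}$ function values. The preprint [16] transfers derivative-based unconstrained methods, accelerated ones included, to inequality constraints. For $\nu$-Hölder Hessians, the order $\varepsilon^{-(2+\nu)/(1+\nu)}$ is known for methods with exact derivatives [17].

**Motivation** The analyses in [14, 15] show that an average of gradients is small, and infer that the gradient at the average point is small. Under constraints the corresponding inference fails. The quantity $\nabla f(x)^T(x-z)$ is not affine in $x$ even for quadratic $f$, so averaging leaves a curvature term. A step along negative curvature cannot be relied on to remove this term, because the step may be infeasible.

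We resolve the difficulty with short interior steps. They make the reflection of any inner point through any later one feasible, and the values of $f$ at a few such reflections control the curvature term.

Fix an initial radius $\Delta_0>0$ and put

$$\mathcal L(x_0)=\{x\in\Omega:f(x)\le f(x_0)\},\qquad \mathcal N=\Omega\cap\bigcup_{x\in\mathcal L(x_0)}B(x,2\Delta_0).$$

**Assumptions**

- (A1) $f$ is twice continuously differentiable on an open set containing $\Omega$, and $F=f(x_0)-\inf_\Omega f$ is finite. A radius $\rho_0>0$ with $B(x_0,\rho_0)\subset\operatorname{int}(\Omega)$ is given.
- (A2) There are $L>0$ and $\nu\in[0,1]$ such that $\|\nabla^2f(y)-\nabla^2f(z)\|\le L\|y-z\|^\nu$ for all distinct $y,z\in\mathcal N$.

For a strictly feasible $x_0$, the radius $\rho_0$ can be computed from $A$ and $b$. If $\mathcal L(x_0)$ is bounded, (A1) implies (A2) with $\nu=0$. The setting of [1] is covered with $\nu=1$ and $\Delta_0\le\Delta_{\max}/2$.

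Under (A1) and (A2) we prove the following for a new algorithm, all of whose samples are strictly feasible.

- Every limit point satisfies (2). If the level set is bounded, then $\psi(x_k)\to0$ as in [1], without the rank condition, strict complementarity or a Lipschitz Hessian (Theorem 1).
- Given a positive lower bound for $\nu$, and for $\varepsilon$ below an explicit threshold, an $(\varepsilon,O(\varepsilon^{3/2}))$-KKT point is found within
$$O\big(n^{\frac{2+2\nu}{2+\nu}}\varepsilon^{-\frac{2+\nu}{1+\nu}}+n^2\log\varepsilon^{-1}\big)$$
evaluations (Theorem 2). For $\nu=1$ the leading term is $n^{4/3}\varepsilon^{-3/2}$.
- If $\nu>0$ and a limit point satisfies the second-order sufficient condition, convergence is superlinear (Theorem 3).

Theorem 2 is the main contribution. For $\nu=1$ it lowers the factor $n^{3/2}$ of [12] to the unconstrained value $n^{4/3}$, with a gap $O(\varepsilon^{3/2})$ in place of zero. For small $\varepsilon$, both results give $\chi\le\varepsilon$. For $0<\nu<1$ we know of no earlier bound with this dependence on $n$, even without constraints.

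Several ingredients come from earlier work. The inner recursion is a constrained analogue of the lazy extra-Newton scheme of [14]. That scheme rests on the online-to-nonconvex conversion of [18]; see also [19]. Constrained and composite conversions for nonsmooth stochastic problems appear in [20, 21], and [20] uses a local gap like $\Phi$. Pairs of iterates serve as witnesses of negative curvature in [22]. The new step is Lemma 6, which uses feasible reflections to certify stationarity at a single point.

Section 2 describes the algorithm, and Sect. 3 contains its analysis. Section 4 gives a degenerate example, and Sect. 5 concludes.

**Notation** Norms are Euclidean or spectral. $B(x,\Delta)$ is a closed ball, $\Pi_K$ is the projection onto $K$, and $e_i$ is the $i$th coordinate vector. Function values and arithmetic are exact.

## 2 A derivative-free trust-region method with interior reflection technique

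Fix a parameter $\nu_0\in(0,1]$. We estimate derivatives at $x\in\Omega$ from samples shifted towards $x_0$. For $h>0$ put

$$\theta=\frac{h}{4(h+\rho_0+\|x-x_0\|)},\qquad \tau=\frac{\theta\rho_0}{2n^{1/\nu_0}},\qquad x'=x+\theta(x_0-x),\qquad x''=x+2\theta(x_0-x).$$

Let $c(z)$ be the vector with entries $[f(z+\tau e_i)-f(z-\tau e_i)]/(2\tau)$, and define

$$
\begin{aligned}
g(x,h)&=2c(x')-c(x''),\\
H(x,h)_{ij}&=\frac{f(x'+\tau e_i+\tau e_j)-f(x'+\tau e_i)-f(x'+\tau e_j)+f(x')}{\tau^2}.
\end{aligned}\tag{4}
$$

These cost at most $4n$ and $3n^2$ evaluations, respectively. The step $\tau$ does not depend on the distance from $x$ to the boundary.

Each iteration of Algorithm 1 runs one *sweep* of $T_k$ interior steps (Algorithm 2). Consecutive iterations that share a matrix $H$ form a *cycle*.

---

**Algorithm 1** Derivative-free trust-region method with interior reflections

1. *Initialization.* Choose $\Delta_0,\eta_0>0$. Set $\zeta_0=\Delta_0$ and $k=0$.

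2. *New cycle.* Set $H=H(x_k,\Delta_k)$, $T_k=1$ and $S=0$.

3. *Sweep.* Call Algorithm 2 with $(x_k,H,\Delta_k,\eta_k,T_k)$ and add $T_k$ to $S$. The sweep either aborts or returns $(y_k,\hat x_k,\tilde\Phi_k)$. In the second case put $\delta_k=f(x_k)-f(\hat x_k)$ and test
$$\tilde\Phi_k\le5\delta_k+27\eta_k\Delta_k. \tag{5}$$

4. *Update.* Quantities not mentioned keep their values.
   - (a) *Lengthening iteration:* the sweep aborted, and $k$ is not the first iteration of its cycle. Set $T_{k+1}=2T_k$.
   - (b) *Failed iteration:* the sweep aborted in the first iteration of the cycle, or it was completed and (5) is false. Set $\Delta_{k+1}=\Delta_k/2$.
   - (c) *Successful iteration:* (5) holds and $\delta_k\ge\eta_k\Delta_k$. Set $x_{k+1}=\hat x_k$.
   - (d) *Critical iteration:* (5) holds and $\delta_k<\eta_k\Delta_k$. Report $y_k$, set $\Delta_{k+1}=\Delta_k/2$ and $\eta_{k+1}=\eta_k/4$, and perform step 5.

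5. *Newton step (critical iterations only).* Find $\hat z\in\hat K=\Omega\cap B(\hat x_k,\Delta_k)$ with
$$\big[g(\hat x_k,\zeta_k)+H(\hat x_k,\zeta_k)(\hat z-\hat x_k)\big]^T(\hat z-z)\le\zeta_k^4\qquad\forall z\in\hat K. \tag{6}$$
Let $x_{k+1}$ be whichever of $\hat x_k$ and $(\hat z+\zeta_k^4\hat x_k)/(1+\zeta_k^4)$ has the smaller value of $f$. Set $\zeta_{k+1}=\min\{\Delta_k,(\zeta_k+\|\hat z-\hat x_k\|)^2\}$.

6. Increase $k$ by one. If the radius has just been halved or $S\ge n$, go to step 2. Otherwise go to step 3.

---

**Algorithm 2** Interior sweep with input $(x,H,\Delta,\eta,T)$

1. *Initialization.* Put $K=\Omega\cap B(x,\Delta)$, $u_0=v_0=x$, and
$$\alpha=\frac1{4T+1},\qquad \sigma=\frac{T\eta}{\Delta},\qquad h=\frac{\eta\Delta}{\eta_0T^2}.$$

2. For $t=1,\dots,T$:
   - (a) *Trust-region subproblem.* Let $\hat g_t=g(v_{t-1}+\alpha(u_{t-1}-v_{t-1}),h)$. Find $z_t\in K$ with
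   $$\big[\hat g_t+(\alpha H+\sigma I)(z_t-u_{t-1})\big]^T(z_t-z)\le\eta\Delta\qquad\forall z\in K. \tag{7}$$
   - (b) *Interior step.* Set
   $$w_t=v_{t-1}+\alpha(z_t-v_{t-1}),\qquad v_t=v_{t-1}+2\alpha(z_t-v_{t-1}),\qquad \bar w_t=\frac1t\sum_{s=1}^tw_s.$$
   - (c) *Model check.* Let $g_t=g(w_t,h)$ and $\xi_t=g_t-\hat g_t-\alpha H(z_t-u_{t-1})$. Abort unless
   $$\|\xi_t\|^2\le\sigma^2\|z_t-u_{t-1}\|^2+12\eta^2. \tag{8}$$
   - (d) *Correction.* Set $u_t=\Pi_K(u_{t-1}-g_t/\sigma)$.

3. *Reflections.* Evaluate $f$ on
$$\mathcal P=\{x,v_T\}\cup\{\bar w_t,\ 2w_t-x,\ 2v_t-v_{t-1}:1\le t\le T\}\cup\{2w_t-\bar w_{t-1}:2\le t\le T\}.$$

4. Return $y=\bar w_T$, a minimizer $\hat x$ of $f$ on $\mathcal P$, and $\tilde\Phi=\Phi(y,g(y,h),\Delta/2)$.

---

*Remark 1* Conditions (6) and (7) ask only for an approximate first-order point of a known quadratic on a compact convex set. They need no values of $f$ and no global minimization.

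Projected gradient steps suffice. Let $\ell>0$ bound the norm of the Hessian of the quadratic, and use the stepsize $1/\ell$. A step of length $s$ lowers the quadratic by at least $\ell s^2/2$, and at its end point the left side of (6) or (7) is at most $4\ell\Delta s$. After one step the quadratic is within $10\ell\Delta^2$ of its minimum. Hence a tolerance $\omega$ is met in $O(1+\ell^2\Delta^4/\omega^2)$ steps.

*Remark 2* Neither $L$ nor $\nu$ is an input. The rule $S\ge n$ renews $H$ once the sweeps have cost about as much as a new matrix. Step 5 is needed only for the local rate.

## 3 Main results and discussion

Assumptions (A1) and (A2) hold throughout this section. Define

$$\Lambda=\begin{cases}\max\{L,\ \eta_0\Delta_0^{-1-\nu}\},&\nu\ge\nu_0,\\ \max\{nL,\ \eta_0\Delta_0^{-1-\nu}\},&\nu<\nu_0,\end{cases}\qquad r(\eta)=\Big(\frac\eta\Lambda\Big)^{\frac1{1+\nu}},\qquad \bar\varepsilon=\frac{\eta_0^3}{(\Lambda\Delta_0^{1+\nu})^2}. \tag{9}$$

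Then $r(\eta_0)\le\Delta_0$ and $\bar\varepsilon\le\eta_0$. If the segment from $x$ to $x+d$ lies in $\mathcal N$, Taylor's formula gives

$$
\begin{aligned}
\|\nabla f(x+d)-\nabla f(x)-\nabla^2f(x)d\|&\le L\|d\|^{1+\nu},\\
\big|f(x+d)-f(x)-\nabla f(x)^Td-\tfrac12d^T\nabla^2f(x)d\big|&\le\tfrac L2\|d\|^{2+\nu}.
\end{aligned}\tag{10}
$$

### 3.1 Error bounds

**Lemma 1** *Let $x\in\Omega$ and $\Omega\cap B(x,h)\subset\mathcal N$. All samples in (4) lie in $\operatorname{int}(\Omega)\cap B(x,h)$, and*

$$\|g(x,h)-\nabla f(x)\|\le\Lambda h^{1+\nu},\qquad \|H(x,h)-\nabla^2f(x)\|\le2\Lambda h^\nu.$$

*Proof* Since $2\tau\le\theta\rho_0$, the samples lie in the balls $(1-j\theta)x+j\theta B(x_0,\rho_0)$, $j=1,2$. Both balls are contained in $\operatorname{int}(\Omega)\cap B(x,h)$. Also $\|x'-x\|\le h/4$ and $\tau\le h/(8n^{1/\nu_0})\le h/(8n)$.

By (10), $\|c(z)-\nabla f(z)\|\le\frac12\sqrt nL\tau^{1+\nu}$ for $z=x',x''$. Expansion about the midpoint $x'$ gives

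$$\|2\nabla f(x')-\nabla f(x'')-\nabla f(x)\|\le2L(h/4)^{1+\nu}.$$

The gradient error is therefore at most $(\frac3{16}+\frac12)Lh^{1+\nu}$.

The entry $H(x,h)_{ij}$ is the mean of $\partial_i\partial_jf(x'+s\tau e_i+t\tau e_j)$ over $(s,t)\in[0,1]^2$. Hence

$$\|H(x,h)-\nabla^2f(x')\|\le nL(2\tau)^\nu\le n^{1-\nu/\nu_0}Lh^\nu\le\Lambda h^\nu.$$

Finally, $\|\nabla^2f(x')-\nabla^2f(x)\|\le Lh^\nu$. □

**Lemma 2** *For $x\in\operatorname{int}(\Omega)$ and $z\in\Omega$,*

$$g^T(x-z)\le\max\{1,\|x-z\|/\Delta\}\,\Phi(x,g,\Delta), \tag{11}$$

$$|\Phi(x,g,\Delta)-\Phi(x,g',\Delta)|\le\Delta\|g-g'\|, \tag{12}$$

$$\Phi(x,g,\Delta)=\min_{\lambda\ge0}\big\{\Delta\|g-A^T\lambda\|+\lambda^T(Ax-b)\big\}. \tag{13}$$

*Proof* For (11), shorten the segment from $x$ to $z$ to length $\Delta$ if it is longer. Inequality (12) follows from the Cauchy–Schwarz inequality.

For (13), note that $\Phi$ is the maximum of $-g^Td$ subject to $\|d\|\le\Delta$ and $Ax-b+Ad\ge0$. The point $d=0$ is strictly feasible, so strong duality holds and the dual minimum is attained. The maximum of $-g^Td+\lambda^T(Ax-b+Ad)$ over the ball is the expression in braces. □

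**Lemma 3** *Let Algorithm 2 start at $x\in\operatorname{int}(\Omega)$. Then the points $v_t,w_t,\bar w_t$ lie in $\operatorname{int}(\Omega)\cap B(x,\Delta/2)$. If the sweep is completed, then $\mathcal P\subset K\cap\operatorname{int}(\Omega)$.*

*Proof* We have

$$w_t=(1-\alpha)v_{t-1}+\alpha z_t,\qquad v_t=\frac{1-2\alpha}{1-\alpha}\,w_t+\frac\alpha{1-\alpha}\,z_t.$$

Thus each point of the chain $v_0,w_1,v_1,\dots,w_T,v_T$ after the first is a convex combination of its predecessor and a point of $K$. The product of all the weights on the predecessors is $(1-2\alpha)^T\ge1-2\alpha T>\frac12$. Consequently, if $p$ precedes $p'$ in the chain, then

$$p'=\beta p+(1-\beta)z\quad\text{for some }z\in K,\ \beta\in(\tfrac12,1).$$

Taking $p=x$ proves the first claim for $v_t$ and $w_t$, and convexity proves it for $\bar w_t$. Moreover,

$$2p'-p=(2\beta-1)p+2(1-\beta)z\in K\cap\operatorname{int}(\Omega).$$

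This covers $2w_t-x$ and $2v_t-v_{t-1}$. The point $2w_t-\bar w_{t-1}$ is the average of the points $2w_t-w_s$, $s<t$. □

By induction, $x_k$ and $\hat x_k$ lie in $\mathcal L(x_0)\cap\operatorname{int}(\Omega)$, and $f(x_k)$ is nonincreasing. Every call of (4) is made at a point of $\Omega$ within $\Delta_0$ of $\mathcal L(x_0)$, with second argument at most $\Delta_0$. So Lemma 1 always applies, and **$f$ is evaluated only in $\operatorname{int}(\Omega)$**.

**Lemma 4** *Suppose that $N$ successful iterations precede iteration $k$ in its cycle. The sweep of iteration $k$ is completed if*

$$T_k^2\ge(N+1)^\nu\big(\Delta_k/r(\eta_k)\big)^{1+\nu}. \tag{14}$$

*Proof* Drop the index $k$. Condition (14) reads $\Lambda(N+1)^\nu\Delta^{1+\nu}\le T^2\eta$. The radius is constant within a cycle, so each $z\in K$ is within $(N+1)\Delta$ of the point where $H$ was computed. By Lemma 1 and (A2),

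$$\|\nabla^2f(z)-H\|\le3\Lambda(N+1)^\nu\Delta^\nu\le3T\sigma\qquad\forall z\in K.$$

The vectors $g_t$ and $\hat g_t$ estimate gradients at two points of $K$ that differ by $\alpha(z_t-u_{t-1})$. Each has error at most $\Lambda h^{1+\nu}\le\Lambda\Delta^{1+\nu}/T^2\le\eta$. Since $\alpha\le1/(4T)$,

$$\|\xi_t\|\le\tfrac34\sigma\|z_t-u_{t-1}\|+2\eta.$$

The inequality $(s+s')^2\le\frac32s^2+3s'^2$ now gives (8). □

### 3.2 Sufficient descent property

The first estimate is the standard extragradient inequality [23], with inexactness included.

**Lemma 5** *In a completed sweep, for all $z\in K$ and $0\le s\le T$,*

$$\sum_{t=1}^sg_t^T(z_t-z)\le8T\eta\Delta.$$

*Proof* The optimality condition of the projection defining $u_t$ gives

$$g_t^T(u_t-z)\le\frac\sigma2\big(\|u_{t-1}-z\|^2-\|u_t-z\|^2-\|u_t-u_{t-1}\|^2\big).$$

Condition (7), tested at $u_t$, gives

$$(g_t-\xi_t)^T(z_t-u_t)\le\eta\Delta+\frac\sigma2\big(\|u_t-u_{t-1}\|^2-\|z_t-u_t\|^2-\|z_t-u_{t-1}\|^2\big).$$

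Young's inequality and (8) give

$$\xi_t^T(z_t-u_t)\le\frac\sigma2\|z_t-u_t\|^2+\frac\sigma2\|z_t-u_{t-1}\|^2+\frac{6\eta^2}\sigma.$$

Add the three inequalities and sum over $t$. Since $\|u_0-z\|\le\Delta$ and $\sigma=T\eta/\Delta$, the total is at most $\frac12T\eta\Delta+T\eta\Delta+6\eta\Delta$. □

The next lemma is the core of the analysis. It bounds the criticality of the averaged point by the decrease found on $\mathcal P$, with constants independent of $T$.

**Lemma 6** *If the sweep of iteration $k$ is completed and $\Delta_k\le r(\eta_k)$, then (5) holds.*

*Proof* Drop the index $k$, so that $\Lambda\Delta^{1+\nu}\le\eta$. Let $Q=\nabla^2f(x)$ and

$$q(z)=\nabla f(x)^T(z-x)+\tfrac12(z-x)^TQ(z-x),\qquad E=\delta+\tfrac12\eta\Delta,\qquad R=11\eta\Delta.$$

We have $\delta\ge0$ because $x\in\mathcal P$. By (10), Lemma 3 and the choice of $\hat x$,

$$q(p)\ge-E\qquad\forall p\in\mathcal P. \tag{15}$$

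By (10) and Lemma 1,

$$\|g(w,h)-\nabla q(w)\|\le\tfrac32\eta\qquad\forall w\in\Omega\cap B(x,\Delta/2). \tag{16}$$

The diameter of $K$ is at most $2\Delta$, so Lemma 5 and (16) yield

$$\sum_{t=1}^s\nabla q(w_t)^T(z_t-z)\le TR\qquad\forall z\in K,\ 0\le s\le T. \tag{17}$$

*Step 1: an upper bound for $q(v_s)$.* The point $w_t$ is the midpoint of $v_{t-1}$ and $v_t$, and

$$z_t-w_t=\frac{1-\alpha}{2\alpha}(v_t-v_{t-1})=2T(v_t-v_{t-1}).$$

Since $q$ is quadratic, $\nabla q(w_t)^T(v_t-v_{t-1})=q(v_t)-q(v_{t-1})$. With $q(v_0)=0$ this gives

$$\sum_{t=1}^s\nabla q(w_t)^T(z_t-w_t)=2Tq(v_s). \tag{18}$$

The point $w_t$ is also the midpoint of $x$ and $2w_t-x$. Hence, by (15),

$$\nabla q(w_t)^T(x-w_t)=-\tfrac12q(2w_t-x)\le\tfrac12E.$$

Sum this over $t\le s$, add (17) with $z=x$, and use (18). We obtain

$$q(v_s)\le\tfrac12R+\tfrac14E\qquad(0\le s\le T).$$

*Step 2: an upper bound for $q(w_t)$.* Quadratic interpolation on the line through $v_{t-1}$ and $v_t$, together with Step 1 and (15), gives

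$$q(w_t)=\tfrac38q(v_{t-1})+\tfrac34q(v_t)-\tfrac18q(2v_t-v_{t-1})\le\tfrac9{16}R+\tfrac12E.$$

*Step 3: the curvature term.* For $t\ge2$ let $d_t=w_t-\bar w_{t-1}$. By Step 2 and (15),

$$-d_t^TQd_t=2q(w_t)-q(\bar w_{t-1})-q(2w_t-\bar w_{t-1})\le\tfrac98R+3E.$$

Put $V_s=\sum_{t=1}^s(w_t-\bar w_s)^TQ(w_t-\bar w_s)$. Then $V_1=0$. Substituting $\bar w_s=\bar w_{s-1}+d_s/s$ gives the usual variance update $V_s=V_{s-1}+\frac{s-1}s\,d_s^TQd_s$. Therefore

$$-V_T/T\le\tfrac98R+3E. \tag{19}$$

*Step 4: averaging.* Let $z\in K$. Since $\nabla q(w_t)=\nabla q(y)+Q(w_t-y)$ and $y$ is the mean of the $w_t$,

$$
\begin{aligned}
\nabla q(y)^T(y-z)&=\frac1T\sum_{t=1}^T\nabla q(w_t)^T(w_t-z)-\frac{V_T}T\\
&=\frac1T\sum_{t=1}^T\nabla q(w_t)^T(z_t-z)-2q(v_T)-\frac{V_T}T\\
&\le\tfrac{17}8R+5E.
\end{aligned}
$$

The second line uses (18), and the third uses (15), (17) and (19).

By Lemma 3, $\Omega\cap B(y,\Delta/2)\subset K$. With (12) and (16) we conclude that

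$$\tilde\Phi\le\tfrac{17}8R+5E+\tfrac34\eta\Delta\le5\delta+27\eta\Delta.\qquad\square$$

For a completed sweep, write $\Phi_k=\Phi(y_k,\nabla f(y_k),\Delta_k/2)$.

**Lemma 7** *For all $k$,*

$$\tfrac12r(\eta_k)\le\Delta_k\le\Delta_0\sqrt{\eta_k/\eta_0}. \tag{20}$$

*If $\eta_k\le\bar\varepsilon$, then*

$$\Phi_k\le33\delta_k\ \text{ when $k$ is successful},\qquad \Phi_k\le\tfrac{65}2\eta_k\Delta_k\ \text{ when $k$ is critical}. \tag{21}$$

*Proof* The upper bound in (20) follows from step 4. The lower bound holds at $k=0$. If $\Delta_k\le r(\eta_k)$, then Lemma 4 with $N=0$ and Lemma 6 show that iteration $k$ does not fail. So failed iterations preserve the lower bound. Critical iterations preserve it because $r(\eta/4)\le r(\eta)/2$.

In iteration $k$ we have $h\le\Delta_0(\eta_k/\eta_0)^{3/2}$ by (20). If $\eta_k\le\bar\varepsilon$, Lemma 1 gives

$$\|g(y_k,h)-\nabla f(y_k)\|\le\Lambda\Delta_0^{1+\nu}(\eta_k/\eta_0)^{3/2}\le\eta_k.$$

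Then (5) and (12) imply $\Phi_k\le5\delta_k+\frac{55}2\eta_k\Delta_k$, and both parts of (21) follow. □

Call a cycle *full* if it ends without halving the radius.

**Lemma 8** *Every cycle has at most $n$ iterations and uses at most $62n^2$ evaluations. A full cycle with tolerance $\eta$ lowers $f$ by at least*

$$\tfrac1{12}\,n^{\frac2{2+\nu}}\,\eta\,r(\eta).$$

*Proof* Each iteration raises $S$ by at least one. Before the last iteration $S<n$, so the last sweep has length at most $2n$, and the final value of $S$ is at most $3n$. A sweep of length $T$ costs at most $4n(2T+1)+4T+1\le17nT$ evaluations. Steps 2 and 5 of Algorithm 1 cost at most $3n^2$ and $8n^2$. The total is at most $62n^2$.

Consider a full cycle with radius $\Delta$ and $N$ successful iterations. Its first iteration is successful, so $N\ge1$. Let $\mu=\Delta/r(\eta)$, which is at least $\frac12$ by (20). Let $\bar T$ be the largest sweep length used in the cycle. Then

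$$\bar T^2\le4(N+1)^\nu\mu^{1+\nu}.$$

For $\bar T=1$ this follows from $\mu\ge\frac12$. Otherwise a sweep of length $\bar T/2$ aborted, and it follows from Lemma 4.

The lengths of the aborted sweeps are distinct powers of two, so they sum to at most $2\bar T$. Hence

$$n\le S\le(N+2)\bar T\le6N(2N)^{\nu/2}\mu^{(1+\nu)/2}\le12(N\mu)^{1+\nu/2},$$

where the last step uses $\mu^{-1/2}\le\sqrt2$. Thus $N\mu\ge n^{2/(2+\nu)}/12$. The cycle lowers $f$ by at least $N\eta\Delta=N\mu\,\eta\,r(\eta)$. □

We can now count cycles. The sequence $\eta_k$ is nonincreasing, so Lemma 8 bounds the number of full cycles completed before iteration $k$. By (20), the number of halvings before iteration $k$ is at most $1+\log_2(\Delta_0/r(\eta_k))$. Including the current cycle, at most

$$\frac{12F}{n^{2/(2+\nu)}\,\eta_k\,r(\eta_k)}+2+\log_2\frac{\Lambda\Delta_0^{1+\nu}}{\eta_k} \tag{22}$$

cycles have been started up to iteration $k$.

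Every cycle is finite, so (22) must be unbounded in $k$. Hence there are infinitely many critical iterations, and

$$\eta_k\to0,\qquad\Delta_k\to0,\qquad\zeta_k\to0. \tag{23}$$

### 3.3 Global convergence

**Theorem 1** *Suppose that (A1) and (A2) hold with any $\nu\in[0,1]$. Then every limit point of the sequence $\{x_k\}$ of Algorithm 1 is a KKT point of (1). If $\mathcal L(x_0)$ is bounded, then (A2) follows from (A1), and*

$$\lim_{k\to\infty}\chi(x_k)=\lim_{k\to\infty}\psi(x_k)=0.$$

*Proof* Suppose that a limit point $x_*$ is not a KKT point. Then $\nabla f(x_*)^T(x_*-z)>0$ for some $z\in\Omega$. By continuity there are $c,\rho>0$ such that

$$\|y-z\|\ge\rho,\qquad\nabla f(y)^T(y-z)\ge c\|y-z\|\qquad\forall y\in\Omega\cap B(x_*,3\rho).$$

By (23), all large $k$ satisfy $\Delta_k\le\rho$, $\eta_k\le\bar\varepsilon$ and $65\eta_k<c$. Consider such a $k$ with $x_k\in B(x_*,2\rho)$.

If its sweep is completed, then $y_k\in B(x_*,3\rho)$, and (11) gives $\Phi_k\ge c\Delta_k/2$. By (21), the iteration is not critical, and if it is successful then $\delta_k\ge c\Delta_k/66$. Failed and lengthening iterations do not move the iterate. In every case,

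$$f(x_k)-f(x_{k+1})\ge\frac c{66}\|x_{k+1}-x_k\|. \tag{24}$$

There are arbitrarily large $k$ with $x_k\in B(x_*,\rho)$. Since critical iterations occur infinitely often, each such $k$ is followed by a first index $l$ with $x_l\notin B(x_*,2\rho)$. Summing (24) gives $f(x_k)-f(x_l)\ge c\rho/66$. This is impossible, because $f(x_k)$ converges.

Now let $\mathcal L(x_0)$ be bounded. Then $\mathcal N$ is compact, so (A2) holds with $\nu=0$. Every subsequence of $\{x_k\}$ has a further subsequence converging to a KKT point, with some multiplier $\lambda_*$. Inserting $\lambda_*$ in (3) and (13) shows that $\psi$ and $\chi$ tend to zero along it. Hence they tend to zero along the whole sequence. □

### 3.4 Evaluation complexity

**Theorem 2** *Suppose that (A1) and (A2) hold with $\nu\in[\nu_0,1]$. Let $\Lambda=\max\{L,\eta_0\Delta_0^{-1-\nu}\}$ and $0<\varepsilon\le\bar\varepsilon$, with $\bar\varepsilon$ as in (9). Let $k$ be the first critical iteration of Algorithm 1 with $65\eta_k\le\varepsilon$. Then $y_k$ is a strictly feasible $(\varepsilon,\gamma)$-KKT point, where*

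$$\gamma=\Delta_0\eta_0^{-1/2}\varepsilon^{3/2},$$

*and $\chi(y_k)\le\max\{\varepsilon,\gamma\}$. By the end of iteration $k$ the algorithm has used at most*

$$C\left(n^{\frac{2+2\nu}{2+\nu}}\,\Lambda^{\frac1{1+\nu}}\,F\,\varepsilon^{-\frac{2+\nu}{1+\nu}}+n^2\log\frac{2\Lambda\Delta_0^{1+\nu}}\varepsilon\right) \tag{25}$$

*evaluations of $f$, all in $\operatorname{int}(\Omega)$, where $C$ is an absolute constant. For a Lipschitz Hessian, and any choice of $\nu_0$, the bound is*

$$C\left(n^{4/3}\sqrt\Lambda\,F\,\varepsilon^{-3/2}+n^2\log\frac{2\Lambda\Delta_0^2}\varepsilon\right).$$

*Proof* The tolerances at successive critical iterations are $\eta_0,\eta_0/4,\eta_0/16,\dots$. Since $\varepsilon\le\eta_0$, the index $k$ exists and $\varepsilon/260<\eta_k\le\varepsilon/65$.

By (21), $\Phi_k\le\varepsilon\Delta_k/2$. By (13), some $\lambda\ge0$ satisfies

$$\frac{\Delta_k}2\|\nabla f(y_k)-A^T\lambda\|+\lambda^T(Ay_k-b)\le\frac{\varepsilon\Delta_k}2.$$

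Both terms on the left are nonnegative, and $\varepsilon\Delta_k/2\le\gamma$ by (20). So $y_k$ is an $(\varepsilon,\gamma)$-KKT point, and it is strictly feasible by Lemma 3. Inequality (11) gives

$$\chi(y_k)\le\max\{1,2/\Delta_k\}\,\Phi_k\le\max\{\gamma,\varepsilon\}.$$

By Lemma 8, the number of evaluations is at most $62n^2$ times (22). Now use

$$\eta_k>\frac{\varepsilon}{260},\qquad \eta\,r(\eta)=\Lambda^{-\frac1{1+\nu}}\eta^{\frac{2+\nu}{1+\nu}},\qquad 2-\frac2{2+\nu}=\frac{2+2\nu}{2+\nu}.$$

Since $\varepsilon\le\Lambda\Delta_0^{1+\nu}$, the additive constants are absorbed by the logarithm, and (25) follows. □

*Remark 3* Neither (25) nor $\bar\varepsilon$ involves $m$, $\rho_0$, a condition number of $A$, or a bound on $\|\nabla f\|$ or $\|\nabla^2f\|$.

Apart from (13), Lemmas 1–8 use only that $\Omega$ is closed and convex with $B(x_0,\rho_0)$ in its interior. The stationarity of limit points, the bound on $\chi(y_k)$ and the count (25) therefore hold for every such set.

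*Remark 4* Theorem 2 does not conflict with the lower bounds of order $\varepsilon^{-2}$ for constrained problems in [24]. As in [12], projections are not counted here and the bound grows with $n$.

### 3.5 Local convergence

The local analysis in [1] assumes strict complementarity and the rank condition. With exact derivatives, Newton-type methods are known to converge fast without strict complementarity [25]. We show that Algorithm 1 does so under the following condition.

**Assumption**

- (A3) $x_*$ is a limit point of $\{x_k\}$, and $d^T\nabla^2f(x_*)d>0$ for every $d\ne0$ such that $\nabla f(x_*)^Td=0$ and $a_i^Td\ge0$ for all constraints active at $x_*$.

**Theorem 3** *Suppose that (A1)–(A3) hold with $\nu>0$, and let $k_1<k_2<\cdots$ be the critical iterations. Then $x_k\to x_*$. Moreover, there are problem-dependent constants $C_*>0$ and $\vartheta\in(0,1)$ such that*

$$\|x_{k_j}-x_*\|\le C_*\vartheta^{(1+\nu)^j},$$

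*and at most $C_*+124n^2j$ evaluations are used by the end of iteration $k_j$.*

*Proof* Below, $c$ and $C$ denote positive constants independent of $k$. By Theorem 1, $x_*$ is a KKT point. Put $f_*=f(x_*)$, so that $f(x_k)\downarrow f_*$.

*Growth near $x_*$.* We claim that, for some $\rho>0$,

$$c\|z-x_*\|^2\le f(z)-f_*\le C\,\nabla f(z)^T(z-x_*)\qquad\forall z\in\Omega\cap B(x_*,\rho). \tag{26}$$

With $d=z-x_*$, both $f(z)-f_*$ and $\nabla f(z)^Td$ have the form

$$\nabla f(x_*)^Td+\beta\,d^T\nabla^2f(x_*)d+o(\|d\|^2),\qquad\beta\in\{\tfrac12,1\},$$

and the first term is nonnegative. Suppose that one of them is at most $\|d_j\|^2/j$ along feasible displacements $0\ne d_j\to0$. Passing to a subsequence, let $d_j/\|d_j\|\to\bar d$. Then $a_i^T\bar d\ge0$ for all active $i$. Division by $\|d_j\|$ gives $\nabla f(x_*)^T\bar d=0$, and division by $\|d_j\|^2$ gives $\bar d^T\nabla^2f(x_*)\bar d\le0$. This contradicts (A3).

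So both quantities are at least $c\|d\|^2$ near $x_*$. Together with $f(z)-f_*\le\nabla f(z)^Td+C\|d\|^2$, this proves (26).

*Convergence of the sequence.* We have $\|x_{k+1}-x_k\|\le2\Delta_k\to0$. For large $k$, if $x_k\in B(x_*,\rho/2)$, then $x_{k+1}\in B(x_*,\rho)$, and (26) with $f(x_k)\to f_*$ forces $x_{k+1}\in B(x_*,\rho/2)$. The sequence therefore stays in this ball eventually, and $x_k\to x_*$ by (26).

*The Newton step.* Let $k$ be large and critical. By (11), (21) and (26),

$$c\|y_k-x_*\|^2\le f(y_k)-f_*\le C\eta_k\max\{\Delta_k,\|y_k-x_*\|\}.$$

Since $\nu>0$, (20) gives $\eta_k/\Delta_k\to0$. Hence $\|y_k-x_*\|\le\Delta_k$ for large $k$, and $f(y_k)-f_*=o(\Delta_k^2)$. As $y_k\in\mathcal P$, we have $f(\hat x_k)\le f(y_k)$. So $\|\hat x_k-x_*\|=o(\Delta_k)$, and $x_*\in\hat K$.

Put $\omega_k=\sqrt{f(x_k)-f_*}+\zeta_k$ and $s=\|\hat z-x_*\|$. Both tend to zero, and $\|\hat x_k-x_*\|\le C\omega_k$. By Lemma 1 and (10), the bracket in (6) differs from $\nabla f(\hat z)$ by at most $C(s+\omega_k)^{1+\nu}$. Testing (6) at $x_*$ and using (26), we get

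$$cs^2\le f(\hat z)-f_*\le C\big(\omega_k^4+(s+\omega_k)^{1+\nu}s\big).$$

The term of order $s^{2+\nu}$ can be absorbed on the left. This yields $s\le C\omega_k^{1+\nu}$, and then $f(\hat z)-f_*\le C\omega_k^{2+2\nu}$.

The damping in step 5 moves $\hat z$ by at most $\zeta_k^4\Delta_0$, and $\zeta_{k+1}\le C\omega_k^2$. Therefore

$$\omega_{k+1}\le C\omega_k^{1+\nu}$$

at all large critical iterations. At the other iterations $\omega_{k+1}\le\omega_k$. Since $\omega_k\to0$, it follows that $\omega_{k_j}\le C\vartheta^{(1+\nu)^j}$ for some $\vartheta\in(0,1)$. With (26), this is the asserted rate.

*The cost.* By (20), a successful iteration between $k_j$ and $k_{j+1}$ would lower $f$ by at least $\eta_kr(\eta_k)/2\ge c\,16^{-j}$. For large $j$ this exceeds $\omega_{k_j}^2\ge f(x_k)-f_*$, which is impossible. So there are only finitely many full cycles. By the count of halvings in (22), at most $2j+C$ other cycles occur up to iteration $k_j$. Lemma 8 completes the proof. □

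## 4 A degenerate example

Consider

$$\min\ 3x_3^2-x_1^2-x_2^2+\|x\|^{5/2}\quad\text{s.t.}\quad x_3\pm x_1\ge0,\quad x_3\pm x_2\ge0,$$

where subscripts denote coordinates. On $\Omega$ the quadratic part is at least $\|x\|^2/3$. Hence the level sets are bounded, and $\nabla f(x)^Tx>0$ for every feasible $x\ne0$. The origin is therefore the only KKT point.

Three hypotheses of [1] fail there:

- Four constraints are active in $\mathbb R^3$, so the rank condition fails.
- The only multiplier is $\lambda=0$, so strict complementarity fails.
- The Hessian is $\frac12$-Hölder but not Lipschitz.

Theorem 1 gives convergence to the origin from every strictly feasible start. If $\nu_0\le\frac12$, Theorem 2 applies with $\nu=\frac12$. Although $\nabla^2f(0)$ is indefinite, (A3) holds, and Theorem 3 gives R-order at least $\frac32$ along the critical iterations.

## 5 Conclusions

We have constructed a derivative-free trust-region method for (1) that evaluates the objective only at strictly feasible points.

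1. Under (A1) and with a bounded level set, it attains the conclusion of [1, Theorem 2] without nondegeneracy, strict complementarity or a Lipschitz Hessian. Its limit points also have nonnegative multipliers.
2. For a Lipschitz Hessian and small $\varepsilon$, it finds an $(\varepsilon,O(\varepsilon^{3/2}))$-KKT point in $O(n^{4/3}\varepsilon^{-3/2}+n^2\log\varepsilon^{-1})$ evaluations. It adapts to every Hölder exponent $\nu\ge\nu_0$.
3. The analysis assumes exact function values and counts evaluations rather than arithmetic. We prove no lower bound and report no numerical experiments. We do not improve the factor $n^{3/2}$ of [12] when exact complementarity is required.
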